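# Intermittent diffusion beats monotone annealing for generic potentials

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare intermittent diffusion, which alternates pulses of noise with gradient descent, and simulated annealing with a nonincreasing temperature. The process is the Langevin diffusion on a flat torus of any dimension, and the temperature does not depend on the state. For an open and dense set of smooth potentials, we prove that shaping the pulses sets each barrier in the tree of wells, independently, to any value close enough to its true height. Suppose that such a potential has several local minima and a unique global one. Then the probability of missing the global minimum at the final time $T$ decays as a strictly higher power of $1/T$ than under any monotone schedule. The ratio of the two powers is unbounded over potentials, although no schedule gives faster than polynomial decay. We also prove a strict improvement for the potential induced random walk on every finite connected graph, for every injective potential with a nonglobal local minimum.

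**Keywords** Intermittent diffusion · Simulated annealing · Convergence exponent · Langevin diffusion · Large deviations · Random walk · Finite graphs

## 1 Introduction

In this paper, we ask whether a noisy descent method finds a global minimum faster when its temperature may rise as well as fall. Simulated annealing lowers the temperature gradually. Intermittent diffusion, introduced by Chow, Yang and Zhou [3] and carried to graphs by Chow, Ye and Zhou [4], switches the noise on and off. We show that for a generic smooth potential with several wells on a torus, the second strategy can be made faster than every version of the first.

Monotone cooling is well understood. Conditions for convergence are given in [8,9,11]. On finite state spaces, Catoni [2] and Trouvé [22] found the smallest failure probability that a monotone schedule can reach at time $T$. It is $T^{-\alpha_{\rm SA}+o(1)}$, where for the Metropolis algorithm

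$$\alpha_{\rm SA}=\min_{a\ne0}\frac{\phi(m_a)}{H_{a0}}. \tag{1.1}$$

Here $m_0,m_1,\dots$ are the local minimizers of the potential $\phi$, the global minimum is $\phi(m_0)=0$, and $H_{a0}$ is the height to be climbed from $m_a$ in order to reach $m_0$. Polynomial rates for annealed diffusions appear in [14,20]. Recently, Ozgul et al. [16] showed that decreasing noise can be exponentially faster than small constant noise on separable potentials in high dimension.

Much less is known without monotonicity. The analysis in [4] shows that the chance of having missed the optimum in all cycles decays geometrically. Kontoyiannis and Meyn [12] analyze related methods that retain the best point seen. On a fixed potential, however, a constant temperature also gives geometric decay under this criterion. Hajek and Sasaki [10] exhibited a class of problems with no optimal monotone schedule, and Boese and Kahng [1] computed nonmonotone optimal schedules on small instances. Lissovoi, Oliveto and Warwicker [13] proved that switching between free and greedy moves outperforms the Metropolis algorithm on certain benchmarks. These results concern particular landscapes, and they do not tell whether monotone cooling is optimal on a typical one.

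We prove that it is not. For the Langevin diffusion, no monotone schedule exceeds the exponent (1.1) (Theorem 3.1). For an open and dense set of smooth potentials, on the other hand, there is $r=r(\phi)>0$ such that intermittent diffusion attains every exponent below

$$\alpha_{\rm ID}=\min_{a\ne0}\frac{\phi(m_a)+r}{H_{a0}-r} \tag{1.2}$$

(Theorems 4.2 and 4.5). The process behaves as if all unwanted wells had been filled to depth $r$. The same $r$ works for all nearby potentials, and tied minima are allowed. Hence (1.2) stays bounded below near a tie in this set, whereas (1.1) tends to zero.

These facts follow from a control theorem (Theorem 4.4). With $n+1$ wells, the single scalar input $\beta(t)$ adjusts all $2n$ relevant barriers independently. The gain $r$ may be small, and we do not determine the best exponent over all schedules.

The mechanism is resonance. An escape from a well draws energy from the noise according to a definite profile in time, and a pulse matched to that profile favors this escape over the others. The first order effect of periodic driving on a barrier is known in physics as the logarithmic susceptibility [19]. Its dependence on frequency was used to direct diffusion in [6], and transport driven by temperature oscillations was studied in [17]. Our contributions are to prove that generically every barrier can be addressed separately, to realize prescribed barriers exactly, and to deduce the comparison with all monotone schedules.

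Section 2 describes the algorithm and the class of potentials. In Sect. 3 we bound the speed of monotone cooling and reduce the algorithm to a walk on the wells. The main theorems are proved in Sect. 4. Section 5 treats double wells, hitting times in high dimension with an untuned schedule, and the random walk of [4]. Section 6 concludes.

## 2 Proposed algorithm

### 2.1 Intermittent diffusion with shaped pulses

Let $\phi$ be a smooth function on $\mathbb T^d=\mathbf R^d/\mathbf Z^d$, and consider

$$dX_t=-\nabla\phi(X_t)\,dt+\sqrt{2\beta(t)}\,dW_t. \tag{2.1}$$

As in [4], $\beta$ denotes the temperature. A *schedule* is a locally bounded measurable function $\beta\ge0$. It may depend on $\phi$ and on the final time $T$, and it may be random, but it is independent of $X_0$ and $W$. It is *monotone* if it is nonincreasing. Unless stated otherwise, $X_0$ is uniform. The letters $c,C$ denote positive constants that may change from line to line.

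A *pulse* is a positive continuous function $b$ on an interval $[0,L]$.

---

**Algorithm 1** Intermittent diffusion with shaped pulses

Given a finite list of pulses on $[0,L]$, numbers $D,\kappa>0$, and integers $K\ge0$, $N\ge2$.

**for** $k=0,\dots,K$, set $\varepsilon_k=D(1+\kappa)^{-k}/\log N$ and **repeat** $N$ times:

1. Draw $b$ uniformly from the list.
2. Run (2.1) with temperature $\varepsilon_k/b(t)$ for $0\le t\le L$.
3. Run gradient descent ($\beta=0$) for time $\log^2N$.

**return** the current point.

---

**Remark 2.1** The cycle is that of [4, Algorithm 3], except that the noise varies within a pulse. No value of $\phi$ is compared or stored. We fix all parameters but $N$, so the running time is $T=(K+1)N(L+\log^2N)=N^{1+o(1)}$.

### 2.2 The tree of wells

Suppose that $\phi$ is a Morse function, that is, its critical points are nondegenerate. Let $m_0,\dots,m_n$ be its local minimizers, and let $A_0,\dots,A_n$ be their basins under the descent flow $S_t$. The basins are open and their union has full measure. For $i\ne j$, put

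$$h_{ij}=\inf_\gamma\max_t\phi(\gamma(t)),\qquad H_{ij}=h_{ij}-\phi(m_i),$$

where $\gamma$ ranges over continuous paths from $m_i$ to $m_j$.

A critical point of index one has two descending orbits. We call $\phi$ *regular* if it is Morse and

(i) no critical point of index one shares its value with another critical point;

(ii) each descending orbit of such a point ends at a local minimizer.

Both conditions persist under $C^2$-small perturbations. They are also generic (cf. [18]), and any Morse function can be made regular by a $C^\infty$-small perturbation supported away from its minimizers. For (i), add small constants near the points of index one. For (ii), bend a short arc of an offending orbit so that it joins a neighboring orbit lying in a basin. Then cancel the normal component of $\nabla\phi$ along the bent arc by a small function, linear in the normal directions and cut off in a thin tube.

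A point $s$ of index one is a *separating saddle* if its descending orbits lie in different components of $\{\phi<\phi(s)\}$. By Morse theory [15], components of sublevel sets are born at minimizers and merge only at separating saddles. For regular $\phi$, join $i$ and $j$ when a separating saddle descends to $m_i$ and $m_j$. This gives a spanning tree $\mathcal T$ on $\{0,\dots,n\}$, and $h_{ij}$ is the largest saddle value on the tree path from $i$ to $j$. In particular, $\mathcal T$ is a minimum spanning tree for the weights $h_{ij}$. The tree is unchanged by $C^2$-small perturbations when critical points are labeled by continuity.

### 2.3 Escape profiles

Let $\phi$ be regular, and let $e=(i,j)$ be one of the $2n$ directed edges of $\mathcal T$. Let $\gamma_e$ be the solution of $\dot\gamma=\nabla\phi(\gamma)$ that rises from $m_i$ to the saddle of this edge. The *escape profile*

$$p_e(t)=|\nabla\phi(\gamma_e(t))|^2/H_e,\qquad t\in\mathbf R,$$

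is a probability density, defined up to translation. For a bounded continuous function $g$, set

$$\rho_e(g)=\sup_{\tau\in\mathbf R}\int g(t+\tau)p_e(t)\,dt. \tag{2.2}$$

For $g(t)=\cos\omega t$, this is the modulus of the Fourier transform $\hat p_e(\omega)$.

**Definition 2.2** The function $g$ *selects* $e$ if $\rho_e(g)>\rho_{e'}(g)$ for all directed edges $e'\ne e$. A regular potential is *selective* if every directed edge is selected by some $g$.

## 3 Convergence analysis

### 3.1 Lower bounds

In this subsection $\phi$ is Morse, $n\ge1$, and $m_0$ is the unique global minimizer, with $\phi(m_0)=0$. Put $\ell=\min_{a\ne0}\phi(m_a)$. The next theorem is the diffusion form of Catoni's bound [2]. We prove it directly, since we need it uniformly in the schedule.

**Theorem 3.1** *Let $\alpha>\alpha_{\rm SA}$. There is $T_0$ such that, for $T\ge T_0$ and every monotone schedule,*

$$\mathbb P(\phi(X_T)\ge\ell)\ge T^{-\alpha}. \tag{3.1}$$

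*If also $\beta\le1$, then for every $t\in[0,T-1]$,*

$$\mathbb P\big(\phi(X_u)\ge\ell\text{ for all }u\in[t,t+1]\big)\ge T^{-\alpha}. \tag{3.2}$$

*Proof* We condition on the schedule. The events are closed in path space, so by approximation we may assume that $\beta$ is a positive right-continuous step function.

Let $a$ attain the minimum in (1.1), and put $\delta=\phi(m_a)$. Choose a regular value $h\in(\delta,h_{a0})$ and $\kappa>0$ with $(1+\kappa)\delta/(h-\delta)<\alpha$. Let $\Omega$ be the component of $\{\phi<h\}$ containing $m_a$. It does not contain $m_0$, so $\phi\ge\ell$ on $\Omega$. Set

$$\beta_*=\frac{h-\delta}{(1+\kappa)\log T},$$

and let $t_0$ be the first time at which $\beta\le\beta_*$, or $T$ if that is earlier.

Evolution at a constant temperature $\beta$ preserves the order of densities and leaves $e^{-\phi/\beta}$ invariant. This function is at most 1, and it decreases when $\beta$ decreases. Hence the density of $X_t$ is at least $e^{-\phi/\beta_*}$ for $t\le t_0$.

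Start at time $t_0$ from the density $e^{-\phi/\beta_*}1_\Omega$, and kill the process when it leaves $\Omega$. The resulting density $\mu_t$ satisfies

$$\mu_t\le e^{-h/\beta_*}e^{(h-\phi)/\beta(t)}\quad\text{on }\Omega. \tag{3.3}$$

Indeed, this bound is preserved at constant temperature, and its right side increases when $\beta$ decreases.

Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put $\psi_\beta=\chi((h-\phi)/\beta)$. For $\beta\le\beta_*$ and large $T$, the function $\beta\Delta\psi_\beta-\nabla\phi\cdot\nabla\psi_\beta$ is bounded by $C/\beta$. It is supported in the layer $\{h-\beta\le\phi\le h\}$, whose volume is at most $C\beta$. By Itô's formula and (3.3), the integral $\int_\Omega\psi_{\beta(t)}\mu_t$ therefore decreases at rate at most $Ce^{-h/\beta_*}$ between the steps of $\beta$. At the steps it can only increase.

The initial value of this integral is at least $c\beta_*^{d/2}e^{-\delta/\beta_*}$, and the total loss is at most

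$$CTe^{-h/\beta_*}=CT^{-\kappa}e^{-\delta/\beta_*}.$$

So $X$ stays in $\Omega$ during $[t_0,T]$ with probability at least $c\beta_*^{d/2}e^{-\delta/\beta_*}$, which is much larger than $T^{-\alpha}$. This proves (3.1), and (3.2) for $t\ge t_0$.

For $t<t_0$, the point $X_t$ lies in a fixed small ball about $m_a$ with probability at least $c\beta_*^{d/2}e^{-\delta/\beta_*}$. If $\beta\le1$, then with probability at least $c$ the noise during $[t,t+1]$ is small enough to keep it in $\Omega$. □

Without monotonicity the decay is still at best polynomial, so the exponent is the right quantity to compare.

**Proposition 3.2** *There is $C$ such that, for all large $T$, every schedule satisfies $\mathbb P(\phi(X_T)\ge\ell)\ge T^{-C}$.*

*Proof* Extend $\beta$ by zero after $T$, and put $B_t=\int_0^t\sqrt{2\beta}\,dW$. Fix a small radius $\varrho$ and let $\tau=\varrho/(2\|\nabla\phi\|_\infty)$. The flow contracts near $m_1$, so there is $\varrho'>0$ with the following property. If $|X_t-m_1|\le\varrho$ and $|B_u-B_t|\le\varrho'$ on $[t,t+\tau]$, then $X$ stays within $2\varrho$ of $m_1$ on this window and ends within $\varrho$.

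Choose $v=c/\log T$ so that a window with $\int\beta\le v$ violates the noise bound with probability at most $T^{-2}$. If all windows have $\int\beta\le v$, the uniform start gives the result.

Otherwise let $t$ be the last time with $\int_t^{t+\tau}\beta=v$. With probability at least $e^{-C/v}$, the point $X_t+B_{t+\tau}-B_t$ is within $\varrho/2$ of $m_1$. In that case $X_{\min(t+\tau,T)}$ is within $\varrho$ of $m_1$. The subsequent consecutive windows all obey the noise bound with probability at least $1/2$. □

### 3.2 A random walk on the wells

**Lemma 3.3** *Let $\phi$ be Morse. For large $t$, every $x$ outside a set of volume $e^{-ct}$ lies in some $A_j$ and satisfies $|S_tx-m_j|\le e^{-ct}$.*

*Proof* Take small disjoint balls $B_z$ about the critical points, and a small $\lambda>0$. If $z$ is a minimizer, then $|S_tx-z|\le e^{-\lambda t}$ on $B_z$.

If $z$ is not a minimizer, split the difference $v$ of two orbits in $B_z$ along the negative and positive eigenspaces of $\nabla^2\phi(z)$. The form $Q=|v_-|^2-|v_+|^2$ satisfies $\dot Q\ge2\lambda|v|^2\ge2\lambda Q$. Thus two points that differ by a negative eigenvector separate at rate at least $\lambda$. By Fubini's theorem, the points whose orbits stay in $B_z$ for time $t$ have volume at most $Ce^{-\lambda t}$.

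There is $\delta>0$ such that any orbit segment of duration at least 1, along which $\phi$ drops by less than $\delta$, lies in a single $B_z$. Fix an integer $k>(\max\phi-\min\phi)/\delta$ and a large $\Lambda\ge2$. Every orbit then stays in some $B_z$ during one of the windows $[u,\Lambda u]$ with $u=t\Lambda^{-l}$, $1\le l\le k$.

If $z$ is a minimizer, then $|S_tx-z|\le e^{-\lambda t/2}$. Otherwise, since $S_{-u}$ expands volume by at most $e^{Cu}$, the initial points concerned have volume at most $Ce^{Cu-\lambda(\Lambda-1)u}\le Ce^{-u}$. □

An *$(i,j)$-path* is an absolutely continuous path on a compact interval that starts at $m_i$ and ends in $A_j$. Its action density is

$$w_\gamma=\tfrac14|\dot\gamma+\nabla\phi(\gamma)|^2=\tfrac14|\dot\gamma-\nabla\phi(\gamma)|^2+\tfrac{d}{dt}\phi(\gamma), \tag{3.4}$$

extended by zero to $\mathbf R$. For a pulse $b$, and for a list of pulses, define

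$$c_{ij}(b)=\inf_\gamma\int_0^Lb\,w_\gamma\,dt,\qquad c_{ij}=\min_bc_{ij}(b),$$

where $\gamma$ ranges over $(i,j)$-paths on $[0,L]$. Let $P_\varepsilon(i,j)$ be the probability that a randomly drawn pulse at level $\varepsilon$ carries $m_i$ into $A_j$. This is a stochastic matrix with positive entries.

**Lemma 3.4** *Let $\phi$ be Morse. As $\varepsilon\to0$, we have $P_\varepsilon(i,i)\to1$ and $-\varepsilon\log P_\varepsilon(i,j)\to c_{ij}$.*

*From any starting point, Algorithm 1 can be coupled with a chain $Y$ on $\{0,\dots,n\}$ that starts after the first cycle and makes one step of $P_{\varepsilon_k}$ in each later cycle of stage $k$. Except with probability $e^{-c\log^2N}$, every cycle ends within $e^{-c\log^2N}$ of $m_Y$.*

*Proof* By Schilder's theorem and the contraction principle [7], the trajectory during a pulse satisfies a large deviation principle with speed $1/\varepsilon$ and rate $\int b\,w_\gamma$. The infimum over paths ending in $\overline{A_j}$ equals that over paths ending in $A_j$, because adding a small linear function to a path changes its action little. This proves the first assertions.

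Two more estimates hold for a pulse. Girsanov's theorem and the Cauchy–Schwarz inequality give $\mathbb P_x(X_L\in B)\le e^{C/\varepsilon}\operatorname{vol}(B)^{1/2}$. Also, the laws of $X_L$ started from $x$ and from $y$ differ by at most $C|x-y|/\sqrt\varepsilon$ in total variation. To see this, add $(1-t/L)(y-x)$ to the process started at $x$. The drift changes by $O(|x-y|)$, so Girsanov's theorem and Pinsker's inequality apply.

In the algorithm, $e^{C/\varepsilon_k}=N^{O(1)}$. By the first estimate and Lemma 3.3, each descent ends within $e^{-c\log^2N}$ of the minimizer of its basin, except with probability $e^{-c\log^2N}$. By the second estimate, the next basin then has the law prescribed by $P_{\varepsilon_k}$, up to an error of the same form. Now sum over the $O(N)$ cycles. □

### 3.3 Cooling a finite chain

The following lemma is a version of the piecewise constant cooling of Cot and Catoni [5]; see also [2,22]. We prove it under the hypotheses needed here.

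**Lemma 3.5** *Let $P_\varepsilon$ be stochastic matrices on a finite set containing $0$, with invariant laws $\pi_\varepsilon$. Assume that, as $\varepsilon\to0$,*

$$-\varepsilon\log\pi_\varepsilon(i)\to U_i,\qquad-\varepsilon\log\big(\pi_\varepsilon(i)P_\varepsilon(i,j)\big)\to F_{ij}\in[0,\infty],$$

*where $U_0=0<U_i<\infty$ for $i\ne0$. Assume also that, for small $\varepsilon$,*

$$\|P_\varepsilon f\|^2\le\langle f,P_\varepsilon f\rangle\quad\text{in }L^2(\pi_\varepsilon). \tag{3.5}$$

*Let $R>1$, and suppose that each $a\ne0$ is joined to $0$ by a path whose steps satisfy $\min(F_{ij},F_{ji})\le RU_a$.*

*Then for each $\alpha<1/(R-1)$ there are rational $D,\kappa$ and an integer $K$ with the following property. For large $N$ and any initial state, a chain making $N-1$ or $N$ steps at each of the levels $\varepsilon_0,\dots,\varepsilon_K$ of Algorithm 1 ends at $0$ with probability at least $1-N^{-\alpha}$.*

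*Proof* Fix a small $\kappa$. Put $Z=N^{1/(R-1+\kappa)}$ and $E_k=\varepsilon_k\log Z$, so that $E_k$ does not depend on $N$. Choose $D$ with $E_0\ge\max U_a$, and $K$ with $E_K\le\min_{a\ne0}U_a$.

Let $h_a\le RU_a$ be the least possible maximum of $\min(F_{ij},F_{ji})$ along a path from $a$ to $0$, with $h_0=0$. The set $Q_k=\{a:h_a\le RE_k\}$ contains $\{U\le E_k\}$. For $a\in Q_k$,

$$h_a-U_a\le\min\{(R-1)U_a,\;RE_k-U_a\}\le(R-1)E_k.$$

Write $P,\pi$ for $P_{\varepsilon_k},\pi_{\varepsilon_k}$. If $f$ vanishes outside $Q_k\setminus\{0\}$, the Cauchy–Schwarz inequality along optimal paths gives

$$\|f\|^2\le Z^{R-1+o(1)}\cdot\tfrac12\sum_{i,j}\pi(i)P(i,j)(f_i-f_j)^2=Z^{R-1+o(1)}\langle f,(I-P)f\rangle.$$

By (3.5), $\|Pf\|^2\le(1-Z^{1-R-o(1)})\|f\|^2$. So the chain spends all of stage $k$ in $Q_k\setminus\{0\}$ with probability at most $\exp(-Z^{\kappa-o(1)})$. Moreover, $P^t(0,\cdot)\le\pi/\pi(0)\le2\pi$ for all $t$. Hence the trajectories that visit $0$ during stage $k$ have final distribution at most $2\pi_{\varepsilon_k}$.

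We show by induction that the chain fails to visit $0$ during stage $k$ with probability at most $Z^{-1+2\kappa+o(1)}$. This holds for $k=0$, since $Q_0$ is the whole space.

For $k\ge1$, consider the trajectories that visited $0$ in stage $k-1$. Their final mass on $\{U>E_k\}$ is at most $Z^{-1/(1+\kappa)+o(1)}$. The remaining mass lies in $Q_k$ and is bounded by $Z^{\kappa+o(1)}\pi_{\varepsilon_k}$. Every step leaving $Q_k$ has $F_{ij}>RE_k$. The part of this mass that leaves $Q_k$ during stage $k$ is therefore at most

$$NZ^{\kappa-R+o(1)}=Z^{-1+2\kappa+o(1)}.$$

This completes the induction.

Finally, $\pi_{\varepsilon_K}$ gives mass at most $Z^{-1+o(1)}$ to the nonzero states. The failure probability is thus at most $N^{-(1-2\kappa)/(R-1+\kappa)+o(1)}$, which suffices for small $\kappa$. □

**Remark 3.6** Condition (3.5) holds if $P(i,i)\ge1/2$ for all $i$, because then $P=(I+P')/2$ with $P'$ a contraction of $L^2(\pi)$. In particular, it holds for the chain of Lemma 3.4. It also holds if $P$ is reversible and positive semidefinite.

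## 4 Barrier control by intermittent diffusion

### 4.1 Selective potentials are generic

We first show that a nearly optimal escape must follow the escape profile.

**Lemma 4.1** *Let $\phi$ be regular and $i\ne j$.*

*(a) Every $(i,j)$-path has $\int w_\gamma\ge H_{ij}$. If $e=(i,j)$ is an edge of $\mathcal T$, then $H_ep_e$ is an $L^1$ limit of action densities of $(i,j)$-paths.*

*(b) Let $\phi_k\to\phi$ in $C^2$, and let $\gamma_k$ be $(i,j)$-paths for $\phi_k$ whose action densities satisfy $\int w_k\to H_{ij}$. Then $e=(i,j)$ is an edge of $\mathcal T$, and along a subsequence suitable translates of $w_k$ converge to $H_ep_e$ in $L^1(\mathbf R)$.*

*Proof* Extend each path to $\mathbf R$, as a constant in the past and by descent in the future. This adds no action.

(a) The extended path reaches the level $h_{ij}$, so (3.4) gives the inequality. For the second claim, follow $\gamma_e$ on a long interval, where the action density is exactly $H_ep_e$. Attach short straight segments of unit duration at both ends, one from $m_i$ and one to a point of $A_j$ near the saddle.

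(b) We pass to subsequences freely. Let $s$ be the separating saddle of value $h_{ij}$. By (3.4), $\sup\phi(\gamma_k)\le h_{ij}+o(1)$. A Hausdorff limit of the closed ranges of the $\gamma_k$ is thus a connected subset of $\{\phi\le h_{ij}\}$ containing $m_i$ and $m_j$. It contains $s$. Otherwise its image under $S_1$ would connect $m_i$ to $m_j$ in $\{\phi<h_{ij}\}$, since $s$ is the only critical point at this level.

Choose $t_k$ with $\gamma_k(t_k)\to s$. The climb to $s$ uses all but $o(1)$ of the action, so (3.4) gives

$$\int_{-\infty}^{t_k}|\dot\gamma_k-\nabla\phi_k(\gamma_k)|^2\to0,\qquad\int_{t_k}^\infty|\dot\gamma_k+\nabla\phi_k(\gamma_k)|^2\to0. \tag{4.1}$$

By (3.4) again, $\phi(\gamma_k)$ can fall by only $o(1)$ before $t_k$, and rise by only $o(1)$ after $t_k$.

Let $B$ be a small closed ball about $s$, and let $[\tau_k,\sigma_k]$ be the maximal interval containing $t_k$ on which $\gamma_k\in B$. We may assume that $\gamma_k(\tau_k)\to y\in\partial B$. By (4.1) and Gronwall's inequality, $\gamma_k(\tau_k+\cdot)$ approaches the ascending orbit $\gamma$ through $y$, uniformly on bounded time intervals ending before $t_k-\tau_k$. Since $\gamma$ cannot reach $s$ in finite time, $t_k-\tau_k\to\infty$. So $\gamma$ stays in $B$ for positive times and tends to $s$.

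By regularity, $\gamma$ issues from a minimizer $m_{i'}$. The paths $\gamma_k$ come arbitrarily close to $m_{i'}$ before time $t_k$. If $i'\ne i$, they would have to descend by a fixed amount on approaching this strict local minimum. Hence $i'=i$.

The same argument at $\sigma_k$ yields a descending orbit from $s$ to some $m_{j'}$. The paths cannot climb away from $m_{j'}$, so $j'=j$. Thus $e=(i,j)$ is an edge, and $\gamma$ is a translate of $\gamma_e$.

By (4.1), $w_k(\tau_k+\cdot)\to|\nabla\phi(\gamma)|^2$ in $L^1$ on bounded intervals. The total masses converge as well, so the convergence holds in $L^1(\mathbf R)$. □

**Theorem 4.2** *Selective potentials form an open and dense subset of $C^\infty(\mathbb T^d)$. More precisely, they are open in the $C^2$ topology, and every regular potential is a $C^\infty$ limit of selective potentials that agree with it near its critical points.*

*Proof* Let $\phi_k\to\phi$ in $C^2$, with $\phi$ regular. Apply Lemma 4.1(b) to the paths supplied for $\phi_k$ by part (a). This shows that $p_e$, up to translation, depends continuously on the potential as an element of $L^1$. So does $\rho_e(g)$ as a real number, and openness follows.

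For density we may therefore treat one edge $e$ at a time. Put $w=H_ep_e=|\dot\gamma_e|^2$. Every derivative of $w$ is $O(|\nabla\phi(\gamma_e)|)$, and so decays exponentially as $t\to\pm\infty$. The same holds for the other edges. Hence the Fourier transforms of all the profiles decay faster than any power.

Fix an integer $k\ge2$ and a smooth $\chi$ with compact support in $(0,1)$ and $\int\chi=1$. For large $\omega$, put

$$\Psi(t)=\omega^{-k-1}\chi(t)\sin\omega t.$$

Take a thin normal tube around $\gamma_e([0,1])$ that avoids the critical points, the other orbits $\gamma_{e'}$, and the rest of $\gamma_e$. For $v\perp\dot\gamma_e(t)$, define

$$\psi(\gamma_e(t)+v)=\Psi(t)\zeta(|v|),$$

where $\zeta$ is a fixed cutoff equal to 1 near 0, and let $\psi=0$ outside the tube. Then $\|\psi\|_{C^k}=O(1/\omega)$. For large $\omega$, the potential $\phi+\psi$ is regular. It has the same critical points, critical values and tree as $\phi$, and the same profiles for $e'\ne e$.

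Along $\gamma_e$ we have $\nabla(\phi+\psi)=(1+\Psi'/w)\dot\gamma_e$. The curve therefore remains an orbit, with a new time $\tilde t$ given by $d\tilde t=dt/(1+\Psi'/w)$. Integration by parts gives, uniformly in $t$,

$$\tilde t=t-\int_{-\infty}^t\frac{\Psi'}{w}+O(\omega^{-2k})=t-\frac{\Psi(t)}{w(t)}+O(\omega^{-k-2}).$$

The new profile $\tilde p_e$ satisfies $H_e\tilde p_e\,d\tilde t=(w+\Psi')\,dt$. Consequently,

$$H_e\int\tilde p_e\,e^{\mathrm i\omega\tilde t}\,d\tilde t=\int(w+\Psi'-\mathrm i\omega\Psi)e^{\mathrm i\omega t}\,dt+O(\omega^{-k-1})=\omega^{-k}+O(\omega^{-k-1}).$$

The last step uses $\Psi'-\mathrm i\omega\Psi=\omega^{-k}\chi e^{-\mathrm i\omega t}+\omega^{-k-1}\chi'\sin\omega t$.

All other profiles have transforms $O(\omega^{-k-1})$. Thus $\cos\omega t$ selects $e$ for $\phi+\psi$ when $\omega$ is large. Since $k$ is arbitrary, the approximation holds in $C^\infty$. □

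### 4.2 Independent control of the barriers

**Lemma 4.3** *Let $\phi$ be regular, and suppose that some function selects the edge $e$. Then there are a pulse $b$ and a number $r>0$ such that*

$$c_e(b)\le H_e-r,\qquad c_{ij}(b)\ge H_{ij}+r\quad\text{for all }i\ne j\text{ with }(i,j)\ne e. \tag{4.2}$$

*The same $b$ and $r$ work for all potentials in a $C^2$ neighborhood of $\phi$, with their own costs and heights. The length $L$ may be any sufficiently large number.*

*Proof* After subtracting a constant from the selecting function $g$ and rescaling, we have $|g|\le1$ and, for some $\theta>0$,

$$\rho_e(g)>2\theta,\qquad\rho_{e'}(g)<-2\theta\quad(e'\ne e).$$

Let $e'\ne e$ be an edge. We claim that for all small $\eta>0$ and all potentials near $\phi$, every $e'$-path, on any time interval, satisfies

$$\int(1-\eta g)w_\gamma\ge(1+\eta\theta)H_{e'}. \tag{4.3}$$

Suppose not, and take violating paths with $\eta_k\to0$, $\phi_k\to\phi$, and heights $H^k\to H_{e'}$. Since $\int w_k\ge H^k$, the violation implies both $\int w_k\to H_{e'}$ and $\int gw_k>-\theta H^k$. But Lemma 4.1(b) gives $\int gw_k\le H_{e'}\rho_{e'}(g)+o(1)$ along a subsequence. This contradiction proves (4.3).

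If $(i,j)$ is not an edge, Lemma 4.1(b) gives $\delta>0$ such that $\int w_\gamma\ge H_{ij}+\delta$ for all $(i,j)$-paths and all nearby potentials. For small $\eta$, it follows that $\int(1-\eta g)w_\gamma\ge H_{ij}+\delta/2$.

Fix $\eta\in(0,1)$ small enough for both bounds. By Lemma 4.1(a) and (2.2), some $e$-path, on an interval $[t_1,t_2]$, has

$$\int(1-\eta g)w_\gamma<(1-\eta\theta)H_e.$$

This inequality persists for nearby potentials, after translating the path in space so that it starts at the perturbed minimizer. Take $b(t)=1-\eta g(t_1+t)$ on $[0,L]$, for any $L\ge t_2-t_1$, and extend the path by descent. Then (4.2) holds for small $r$. □

**Theorem 4.4** *Let $\phi$ be selective with $n\ge1$. There is $r\in(0,\min_eH_e)$ with the following property. For any numbers $C_e$ with $|C_e-H_e|\le r$, there is a list of $2n$ pulses for which*

$$c_e=C_e\quad\text{on every directed edge of }\mathcal T,\qquad c_{ij}\ge H_{ij}+r\quad\text{for all other }i\ne j.$$

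*The same $r$ works for all potentials in a $C^2$ neighborhood of $\phi$.*

*Proof* Lemma 4.3 provides pulses $b_e$ with a common length, a common $r$ and a common neighborhood. Since $0<c_e(b_e)\le H_e-r$, we have $r<H_e$.

Replace $b_e$ by $\lambda_eb_e$, where $\lambda_e=C_e/c_e(b_e)\ge1$. Costs are homogeneous in the pulse, so the new pulse has cost exactly $C_e$ on $e$. On every other pair its cost is at least $H_{ij}+r$, which is at least $C_{ij}$ when that pair is an edge. Taking the minimum over the list gives the result. □

### 4.3 Convergence results

**Theorem 4.5** *Let $\phi$ be selective with $n\ge1$, and let $r$ be as in Theorem 4.4. Let $m_0$ be any chosen global minimizer, with $\phi(m_0)=0$. For every $\alpha<\alpha_{\rm ID}$, the parameters of Algorithm 1 can be chosen so that, from any starting point and for all large $T$,*

$$\mathbb P\big(|X_T-m_0|>e^{-c\log^2T}\big)\le T^{-\alpha}. \tag{4.4}$$

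*If the global minimizer is unique, then $\alpha_{\rm ID}>\alpha_{\rm SA}$. In that case there is $\delta>0$ such that, for all large $T$, Algorithm 1 makes $\mathbb P(\phi(X_T)\ge\ell)$ smaller than under any monotone schedule by a factor of at least $T^\delta$.*

*Proof* Put $U_0=0$ and $U_a=\phi(m_a)+r$ for $a\ne0$. Apply Theorem 4.4 with $C_{ij}=h_{ij}-U_i$. Then

$$U_i+c_{ij}\ge h_{ij}\quad(i\ne j),\qquad\text{with equality on the edges of }\mathcal T. \tag{4.5}$$

We use the Markov chain tree theorem [7, Chap. 6, Lemma 3.1]. It states that $\pi_\varepsilon(a)$ is proportional to the sum, over spanning trees directed toward $a$, of the products of the transition probabilities along their edges. By (4.5), such a tree has total cost

$$\sum c_{ij}\ge\sum h_{ij}-\sum_{i=0}^nU_i+U_a\ge\sum_{\{i,j\}\in\mathcal T}h_{ij}-\sum_{i=0}^nU_i+U_a,$$

with equality for $\mathcal T$. Lemma 3.4 now gives $-\varepsilon\log\pi_\varepsilon(a)\to U_a$, and $F_{ij}=h_{ij}$ on the edges of $\mathcal T$.

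By Remark 3.6, Lemma 3.5 applies along the tree paths, with

$$R=\max_{a\ne0}\frac{h_{a0}}{\phi(m_a)+r}=1+\frac1{\alpha_{\rm ID}}.$$

Use it with an exponent between $\alpha$ and $\alpha_{\rm ID}$. Take the largest $N$ that fits in time $T$, and fill the remaining time with descent. Since $N=T^{1-o(1)}$, the coupling of Lemma 3.4 gives (4.4). The last assertions follow from (1.1), (1.2) and Theorem 3.1. □

In particular, when a selective potential has several global minimizers, the temperature alone can steer the process to whichever one is desired.

**Corollary 4.6** *In every dimension there are selective potentials $\phi_\delta$, each with a unique global minimizer, for which $\alpha_{\rm SA}=O(\delta)$ and $\alpha_{\rm ID}\ge c>0$ as $\delta\to0$.*

*Proof* Start from a Morse function with exactly two global minimizers. The perturbations of Sect. 2.2 and Theorem 4.2 make it selective and preserve the tie. Lower one of the two minima by $\delta$, using a fixed bump function. Then $\alpha_{\rm SA}=O(\delta)$. On the other hand, $\alpha_{\rm ID}\ge r/(\max\phi_\delta-\min\phi_\delta)$, with $r$ independent of small $\delta$. □

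## 5 Examples and applications

### 5.1 Double wells

Let $n=1$ and $0=\phi(m_0)<\phi(m_1)$, so that $\alpha_{\rm SA}=H_{01}/H_{10}-1$. For a single pulse with $c_{01}>c_{10}$, we have $U_1=c_{01}-c_{10}$ and $F_{01}=c_{01}$. Lemmas 3.4 and 3.5 then give every exponent below

$$c_{01}/c_{10}-1. \tag{5.1}$$

This leads to a criterion that needs no perturbation of $\phi$.

**Proposition 5.1** *Let $\phi$ be a regular double well as above. Unless $p_{10}=p_{01}*\nu$ for some probability measure $\nu$, Algorithm 1 with a single pulse attains an exponent larger than $\alpha_{\rm SA}$. In particular, it does so if every eigenvalue of $\nabla^2\phi(m_0)$ is smaller than every eigenvalue of $\nabla^2\phi(m_1)$.*

*Proof* The set $\{p_{01}*\nu:\nu\ge0,\ \nu(\mathbf R)\le1\}$ is convex and weak-$*$ compact in $C_0(\mathbf R)^*$. If it does not contain $p_{10}$, the Hahn–Banach theorem gives $g\in C_0(\mathbf R)$ with $\rho_{10}(g)>\rho_{01}(g)$. Lemma 4.3 yields a pulse with $c_{10}<H_{10}$ and $c_{01}>H_{01}$, and (5.1) applies.

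The logarithmic derivative of $p_e$ is twice a Rayleigh quotient of $\nabla^2\phi(\gamma_e(t))$. Choose $z$ strictly between the two spectra. The behavior as $t\to-\infty$ gives $\int e^{-2zt}p_{10}<\infty$ and $\int e^{-2zt}p_{01}=\infty$. This excludes $p_{10}=p_{01}*\nu$. □

**Remark 5.2** The gain can be large and explicit. For $b\equiv1$ and $L\to0$, the drift becomes negligible and $4Lc_{ij}\to\operatorname{dist}(m_i,A_j)^2$. Suppose that $m_0$ is twice as far from $A_1$ as $m_1$ is from $A_0$. Then every exponent below 3 is attained, however small $\phi(m_1)$ is.

### 5.2 Hitting times in high dimension

The pulses above are tuned to $\phi$, and only the final point is counted. On separable potentials, which are common benchmarks [16], both restrictions can be removed.

Let $\phi$ be selective, with $n\ge1$ and a unique global minimum $\phi(m_0)=0$. Run (2.1) on $(\mathbb T^d)^q$ with the potential

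$$f_q(x)=\phi(x_1)+\dots+\phi(x_q),$$

and let $\tau_q=\inf\{t:f_q(X_t)<\ell\}$. This is the first time at which the process is lower than all nonglobal local minima.

**Corollary 5.3** *(a) If $0<\xi<1/\alpha_{\rm SA}$, then for large $q$ every monotone schedule with $\beta\le1$ has $\mathbb P(\tau_q\le q^\xi)\le e^{-q^c}$.*

*(b) There is one random schedule with $\beta\le1$, independent of $d$, $\phi$ and $q$, such that $\mathbb P(\tau_q\le q^\xi)\to1$ for every such $\phi$ and every $\xi>1/\alpha_{\rm ID}$.*

*Proof* (a) Take $\alpha>\alpha_{\rm SA}$ with $\alpha\xi<1$, and put $T=\lceil q^\xi\rceil+1$. Given the schedule, the $q$ components are independent. By (3.2), a given unit interval in $[0,T]$ contains a time with $f_q<\ell$ with probability at most $(1-T^{-\alpha})^q$. Sum over $T$ intervals.

(b) In Theorem 4.5 we may take $L$ to be an integer. Approximate the pulses uniformly by polynomials with rational coefficients. The costs change by factors arbitrarily close to 1. By the tree theorem, $U$ and $F$ change arbitrarily little, so Lemma 3.5 applies with a slightly larger $R$. Thus a countable list of parameter sets serves all $\phi$ and all $\alpha<\alpha_{\rm ID}$.

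In round $j$, run Algorithm 1 with $N=2^j$ for each of the first $j$ parameter sets in turn. Skip a run if its duration would exceed $j^32^j$ or its temperature could exceed 1. Each parameter set is skipped only finitely often, and round $j$ ends by time $2j^42^j$.

Choose $\alpha<\alpha_{\rm ID}$ and $\xi'$ with $1/\alpha<\xi'<\xi$. Consider the run with the appropriate parameters and $N\asymp q^{\xi'}$. It ends before time $q^\xi$. By (4.4) and a union bound, all components then lie within $e^{-c\log^2N}$ of $m_0$, except with probability $qN^{-\alpha}\to0$. On this event $f_q<\ell$ for large $q$. □

For $\xi$ between the two thresholds, the untuned schedule succeeds, while polynomially many restarts of the best tuned monotone schedule with $\beta\le1$ all fail with high probability.

### 5.3 Potential induced random walk on finite graphs

Let $G=(V,E)$ be finite and connected, and let $\mathcal N_x$ be the neighborhood of $x$, including $x$. The walk of [4, Algorithm 1] has transition probabilities

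$$M_\beta(x,y)=\frac{e^{-\phi(y)/\beta}}{K_\beta(\mathcal N_x)}\quad(y\in\mathcal N_x),\qquad K_\beta(\mathcal N_x)=\sum_{z\in\mathcal N_x}e^{-\phi(z)/\beta}.$$

We allow the limits $\beta=0$ (greedy search) and $\beta=\infty$ (uniform choice), and we start from the uniform law.

Assume that $\phi$ is injective, with minimum $\phi(o)=0$, and that it has a nonglobal local minimum. Give each edge a height equal to the mean of its two potential values. For $a\ne o$, let $h_a^{\rm mean}$ be the least possible maximal height on a path from $a$ to $o$. Define $h_a^{\min}$ in the same way, using the smaller of the two values. Put

$$R^{\rm mean}=\max_{a\ne o}\frac{h_a^{\rm mean}}{\phi(a)},\qquad R^{\min}=\max\Big\{1,\ \max_{a\ne o}\frac{h_a^{\min}}{\phi(a)}\Big\}.$$

Injectivity gives $h_a^{\min}<h_a^{\rm mean}$, and the nonglobal local minimum gives $R^{\rm mean}>1$. Hence $R^{\min}<R^{\rm mean}$.

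**Theorem 5.4** *Under these assumptions, every monotone schedule has*

$$\mathbb P(X_T\ne o)\ge c\,T^{-1/(R^{\rm mean}-1)},$$

*where $c$ depends only on $G$ and $\phi$. For every $\alpha<1/(R^{\min}-1)\le\infty$ and all large $T$, a schedule alternating between $\beta=\infty$ and low temperatures has $\mathbb P(X_T\ne o)\le T^{-\alpha}$.*

*Proof* For the lower bound we may assume $\beta_t>0$, by continuity. Let $a$ attain $R^{\rm mean}$, put $h=h_a^{\rm mean}$, and define $\beta_*$ by $e^{2(h-\phi(a))/\beta_*}=2|V|^4T$.

The measure $\nu_\beta(x)=e^{-\phi(x)/\beta}K_\beta(\mathcal N_x)$ satisfies $\nu_\beta(x)M_\beta(x,y)=e^{-(\phi(x)+\phi(y))/\beta}$ for $y\in\mathcal N_x$. It is invariant, bounded by $|V|$, and nondecreasing in $\beta$. So the law of the walk dominates $|V|^{-2}\nu_{\beta_*}$ up to the first time $t_0$ with $\beta_{t_0}\le\beta_*$, or up to $t_0=T$ if that is earlier.

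Follow the mass $|V|^{-2}e^{-2\phi(a)/\beta_*}$ present at $a$ at time $t_0$. Kill it when it makes a step $x\to y$ with $\phi(x)+\phi(y)\ge2h$. The surviving mass $\mu_t$ never reaches $o$. It satisfies

$$\mu_t(y)\le e^{-2h/\beta_*}\sum_{x\in\mathcal N_y:\ \phi(x)+\phi(y)<2h}e^{(2h-\phi(x)-\phi(y))/\beta_t}.$$

Indeed, this holds at time $t_0$. The right side is at most $e^{-2h/\beta_*}e^{2h/\beta_t}\nu_{\beta_t}(y)$, so the bound is preserved by a killed step. It also increases when $\beta_t$ decreases.

Each step therefore kills mass at most $|V|^2e^{-2h/\beta_*}$. By the choice of $\beta_*$, half of the mass survives until time $T$, which proves the lower bound.

For the upper bound, let $P_\varepsilon=M_\infty M_\varepsilon$ and $\pi_\varepsilon(x)\propto|\mathcal N_x|e^{-\phi(x)/\varepsilon}$. Then

$$\pi_\varepsilon(x)P_\varepsilon(x,z)\propto\sum_{y\in\mathcal N_x\cap\mathcal N_z}\frac{e^{-(\phi(x)+\phi(z))/\varepsilon}}{K_\varepsilon(\mathcal N_y)}.$$

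This matrix is symmetric and positive semidefinite. Thus (3.5) holds, and $U=\phi$ in Lemma 3.5. If $x,z\in\mathcal N_y$ and $y^*$ is the lowest node of $\mathcal N_y$, then $F_{xy^*}\le\phi(x)$ and $F_{y^*z}\le\phi(z)$.

On a path attaining $h_a^{\min}$, the nodes with $\phi\le R^{\min}\phi(a)$ include both endpoints and at least one end of each edge. Successive nodes of this kind lie in a common neighborhood $\mathcal N_y$, and can be joined through $y^*$. Lemma 3.5 therefore applies with every $R>R^{\min}$. Any leftover steps are taken with $\beta=0$. □

**Remark 5.5** The two-step kernel $M_\infty M_\varepsilon$ is the graph version of the Hamming ball sampler of Titsias and Yau [21]. Catoni's exponent [2] for monotone Metropolis annealing is obtained by giving each edge the larger of its two potential values. It is thus smaller than both exponents in Theorem 5.4.

## 6 Concluding remarks

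We showed that, for an open and dense set of smooth potentials on the torus, the time course of the temperature controls each barrier in the tree of wells separately, within a small range. If such a potential has several wells and a unique global minimizer, intermittent diffusion has a strictly larger convergence exponent than any monotone schedule. For the potential induced walk on a finite connected graph, a strict improvement holds for every injective potential with a nonglobal local minimum.

The results are asymptotic for a fixed potential, and the genericity is topological. We have no general lower bound on the gain $r$, and a given finite-dimensional family of potentials need not contain a selective member. Proposition 3.2 shows that the best exponent over all schedules is finite. Its value remains open, as does the size of the gain for natural random potentials.
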